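\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,cite,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\AMP}{\mathsf{AMP}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
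\allowdisplaybreaks

\title{The AMP Threshold:\\ From Worst-Case Lattice Problems to Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear model $Y=X\beta+W$ with Gaussian design and i.i.d.\ coefficients of law $\pi$, a scalar Gaussian channel determines two numbers: the limiting minimum mean-squared error (MMSE), and the possibly larger error of approximate message passing (AMP). The second is conjectured to be the best error attainable in polynomial time. The evidence for its exact value comes from restricted classes of algorithms.

For every $\pi$ with zero mean and unit variance, we construct a prior on $\reals^p$ for which this entire phase diagram follows from the worst-case hardness of lattice problems. The prior has dependent coordinates and a public description of polynomial size. It can be sampled and optimally denoised in polynomial time, it has the same limiting denoising MMSE as $\pi^{\otimes p}$ at every noise level, and it obeys the same replica formula. Under the learning with errors assumption, the least error of a polynomial-time estimator is exactly the AMP error, at every signal-to-noise ratio and all but countably many sampling ratios. In particular, the two all-or-nothing thresholds of Reeves, Xu and Zadik are the exact statistical and computational thresholds of one regression problem. The lower bound extends to arbitrary design matrices. The conjecture for the product prior itself remains open.
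\end{abstract}

\section{Introduction}
Suppose that a random vector $\beta\in\reals^p$ is observed through
\begin{align}\label{eq:reg}
Y=X\beta+W,
\end{align}
where $X\in\reals^{n\times p}$ and $W\in\reals^n$ have independent $\normal(0,1)$ and $\normal(0,\sigma^2)$ entries. The \emph{loss} of an estimator $\hat\beta$ is $\|\hat\beta-\beta\|^2/p$. We write $\MSE(\hat\beta)$ for the expected loss and $\MMSE$ for its least possible value. Limits are taken as
\begin{align}\label{eq:regime}
p\to\infty,\qquad n/p\to\delta\in(0,\infty),\qquad p/\sigma^2\to\snr\in(0,\infty).
\end{align}

When the coordinates of $\beta$ are i.i.d.\ with law $\pi$, the problem is described by a potential function built from a scalar Gaussian channel with input $\pi$. The global minimizer of the potential gives the limiting MMSE \cite{GV,RP,BKMMZ}, and its first stationary point gives the error of approximate message passing (AMP) \cite{DMM,BM}. Reeves, Xu and Zadik \cite{RXZ} showed that if the scalar MMSE function approaches a step, then these two errors fall from $1$ to $0$ at
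\begin{align}\label{eq:thresholds}
\delta_{\MMSE}=\frac{2H(\pi)}{\log(1+\snr)}
\qquad\text{and}\qquad
\delta_{\AMP}=\frac{2H(\pi)(1+\snr)}{\snr},
\end{align}
where $H(\pi)$ is the entropy. They took this as evidence of a computational-statistical gap between the two thresholds.

Other evidence for such gaps also concerns particular algorithms. It includes lower bounds for first-order methods \cite{CMW}, convex penalties \cite{CM} and low-degree tests \cite{FP}, and the overlap gap property \cite{GZ}. In rank-one matrix estimation, AMP is known to be optimal among low-degree polynomials \cite{MW,Li,FJSW}. Lower bounds against \emph{all} efficient algorithms have been obtained from cryptographic assumptions, but they do not locate a threshold. Gupte, Vafa and Vaikuntanathan \cite{GVV} derive hardness of sparse regression from lattice problems, for designs built from a lattice basis and for essentially isotropic Gaussian designs in a regime where the signal is not identifiable. Gupta, Jalal, Parulekar, Price and Xun \cite{GJPPX}, whose work is the closest to ours, show that posterior sampling can be hard for a prior that is easy to denoise. Their measurement matrix is a coordinate projection tailored to the prior.

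In this work we obtain the AMP threshold, with its exact constant, from the learning with errors (LWE) assumption. To every $\pi$ we attach a prior on $\reals^p$, which we call its \emph{twin}. The twin is specified by a public random key, can be sampled and denoised efficiently, and has the same potential function as $\pi^{\otimes p}$. We prove that the global minimizer of the potential gives its MMSE, and that the first stationary point gives the least error of any polynomial-time estimator, even one that knows the key. One prior serves for all $\delta$ and $\snr$. To our knowledge, no AMP threshold had previously been derived from a worst-case assumption.

The main application is to the all-or-nothing setting. For the twins of sparse Bernoulli laws, estimation is impossible below $\delta_{\MMSE}$, possible but intractable between $\delta_{\MMSE}$ and $\delta_{\AMP}$, and tractable above $\delta_{\AMP}$. We stress that the twin is not a product measure and that its samples are not sparse. Our results do not prove hardness for $\pi^{\otimes p}$.

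The construction combines superposition codes, whose MMSE functions were studied in \cite{MGS,BS}, with dithered lattice shaping \cite{EZ} and concatenation \cite{Forney}. The reduction uses two known facts about LWE: it tolerates leakage about the secret \cite{GKPV,BD}, and a linear function of the secret can be absorbed into its matrix \cite{ACPS}. The new step is a change of variables that expresses the regression data as leakage. This leakage falls short of the entropy of the secret exactly where the potential is increasing.

\section{Preliminaries}

Throughout, $\pi$ is a fixed law on $\reals$ with zero mean and unit variance. Logarithms are natural, $p$ is large, and ``w.h.p.'' means with probability tending to one.

\subsection{The Replica Symmetric Formulas}
Let $I(s)$ and $M(s)$ be the mutual information and the MMSE of the scalar channel $\sqrt s\,\beta_0+Z_0$, with $\beta_0\sim\pi$ and independent $Z_0\sim\normal(0,1)$. Then $I'=M/2$ \cite{GSV}. The potential function is
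\begin{align}\label{eq:potential}
\cF(s):=I(s)+\Phi(s),\qquad
\Phi(s):=\frac\delta2\Big(\frac{s}{\delta\,\snr}-\log\frac{s}{\delta\,\snr}-1\Big),
\end{align}
so that $2\cF'(s)=M(s)+1/\snr-\delta/s$. Let $\cF^*$ be its minimum, and let $\underline s^*$ and $\overline s^*$ be its smallest and largest minimizers. Set
\[
s^{\AMP}:=\min\{s>0:\cF'(s)=0\},\qquad \overline s^{\AMP}:=\inf\{s>0:\cF'(s)>0\}.
\]
As functions of $\delta$, these are the left- and right-continuous inverses of the running maximum of $s(M(s)+1/\snr)$. Hence, for each $\snr$, they agree for all but countably many $\delta$. For the product prior, under moment conditions, the limiting MMSE lies between $M(\overline s^*)$ and $M(\underline s^*)$, and the limiting error of AMP is $M(s^{\AMP})$. Our proofs do not use these two facts.

Let $v(s)$ be the variance of the Gaussian input that has the same MMSE as $\pi$ at $s$:
\begin{align}\label{eq:v}
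M(s)=\frac{v(s)}{1+s\,v(s)}.
\end{align}

\begin{lemma}\label{lem:v}
The function $v$ is positive, continuous and nonincreasing on $[0,\infty)$, and $v(0)=1$.
\end{lemma}
\begin{proof}
The function $M$ is positive and continuous, with $M(0)=1$. For $s>0$, $-M'(s)$ is the mean square of the posterior variance \cite{GWSV}, so $M'\le -M^2$. Therefore $1/v=1/M-s$ is nondecreasing.
\end{proof}

\subsection{Linear Estimation}
It is convenient to work with a general design $A\in\reals^{n\times p}$:
\begin{align}\label{eq:general}
y=A\beta+Z,\qquad Z\sim\normal(0,\Id_n).
\end{align}
Model \eqref{eq:reg} is the case $A=X/\sigma$, and \emph{denoising at level $s$} is the case $A=\sqrt s\,\Id_p$. For $v\in[0,1]$ define
\begin{align}\label{eq:EA}
\gamma_A(v):=\frac1p\tr\big[A^\top(\Id+vAA^\top)^{-1}A\big],\qquad
\cE_A(v):=\frac vp\tr\big[(\Id+vA^\top A)^{-1}\big]=v-v^2\gamma_A(v).
\end{align}
Thus $\cE_A(v)$ is the MMSE under the prior $\normal(0,v\Id)$. It is nondecreasing and $1$-Lipschitz in $v$. The following consequence of the Marchenko--Pastur law is classical.

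\begin{prop}[Gaussian prior \cite{TH,VS}]\label{prop:gauss}
Let $A=X/\sigma$. Almost surely $\|A\|=O(1)$ and, uniformly in $v\in[0,1]$,
\[
\frac1{2p}\log\det(\Id+vAA^\top)\to\min_{s>0}\Big\{\frac12\log(1+sv)+\Phi(s)\Big\},\qquad
\cE_A(v)\to\cE(v):=\frac{v}{1+\hat s(v)v}.
\]
Here $\hat s(v)$ is the minimizer, which is the unique solution of $s\big(\frac v{1+sv}+\frac1{\snr}\big)=\delta$.
\end{prop}

The left side of the last equation increases with $s$. So $\cF'(s)$ has the sign of $s-\hat s(v(s))$, and hence
\begin{align}\label{eq:sign}
\operatorname{sign}\cF'(s)=\operatorname{sign}\big(\cE(v(s))-M(s)\big).
\end{align}

\subsection{The Twin Prior}\label{sec:twin}
Let $d=\lceil\sqrt{\log p}\,\rceil$ and $L=\lceil\log d\rceil$, and let $Q$ be the power of two in $[p,2p)$. We assume that $d$ divides $p$. Otherwise we set fewer than $d$ coordinates to zero, which affects no limit. The signal will be a sum of $L$ layers.

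\paragraph{Lattice.} Rogers \cite{Rogers} proved that $\reals^d$ has a lattice covering by balls with density $d^{O(\log\log d)}$. After scaling, this gives a lattice $\Lambda_0$ whose Voronoi cell $V$ satisfies
\begin{align}\label{eq:rogers}
V\subset\{x:\|x\|^2\le d\},\qquad \operatorname{vol}(V)\ge(2\pi e)^{d/2}e^{-\kappa d},\qquad \kappa=O\big((\log d)^2/d\big).
\end{align}
Note that $\kappa L^a\to0$ for every fixed $a$. Split the $p$ coordinates into \emph{blocks} of size $d$ and put $\Lambda=\Lambda_0^{p/d}$. Write $[x]$ for the representative of $x\in\reals^p/\Lambda$ in $V^{p/d}$.

\paragraph{Rates.} Let $v_\ell=1-\ell/L$ for $0\le\ell\le L$. For $\ell\ge1$, let $s_\ell$ be the least $s\in[1/L,L]$ with $v(s)\le v_\ell$, and let $s_\ell=L$ if there is none. Define
\begin{align}\label{eq:rates}
R_\ell:=\frac12\log\frac{1+s_\ell v_{\ell-1}}{1+s_\ell v_\ell},\qquad
\overline R_j:=\sum_{\ell\le j}R_\ell,\qquad j(s):=\#\{\ell:s_\ell\le s\}.
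\end{align}

\paragraph{Messages.} Let $d_\ell$ be the least multiple of $d$ with $(1-1/L)R_\ell d_\ell\ge\log Q$. For layer $\ell$, group the blocks into $m_\ell=\lfloor p/d_\ell\rfloor$ \emph{sections} of $d_\ell$ coordinates, possibly with some blocks left over. Draw a uniform codeword from a Reed--Solomon code over $\mathbb F_Q$ of length $m_\ell$ and dimension $k_\ell=\lceil(1-1/L)m_\ell\rceil$. It assigns one symbol to each section. The \emph{message} $u_\ell\in\{0,1\}^{m_\ell Q}$ is the indicator of these (section, symbol) pairs. The messages $u=(u_1,\dots,u_L)$ are independent, and $u_\ell$ has entropy $H_\ell=k_\ell\log Q$.

\paragraph{Key.} The \emph{key} $K$ consists of points $\Delta_\ell\in\reals^p/\Lambda$ and of matrices $B_{\ell i}$, $1\le i\le\ell\le L$, where $B_{\ell i}$ has $m_iQ$ columns in $\reals^p/\Lambda$. All these points and columns are independent, and independent of $u$. The $\Delta_\ell$ are uniform, as are the columns of $B_{\ell i}$ for $i<\ell$. A column of $B_{\ell\ell}$ is uniform on the coordinates of its own section and zero elsewhere.

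\medskip
The \emph{twin} of $\pi$ is the conditional law, given $K$, of
\begin{align}\label{eq:twin}
\beta=\frac1{\sqrt L}\sum_{\ell=1}^Lg_\ell,\qquad g_\ell=\Big[\Delta_\ell+\sum_{i\le\ell}B_{\ell i}u_i\Big].
\end{align}
We write $\beta_{\le j}$, $\beta_{>j}$ and so on for partial sums, and we set $\Sigma_j=\Id+v_jAA^\top$. Estimators receive $K$, the design and the observations. Probabilities and expectations include the randomness of $K$. The design is always independent of $(K,u,Z)$.

An algorithm is \emph{efficient} if it is computed by randomized circuits of size $p^{O(1)}$, which read polynomially many digits of each real input. The numbers $d_\ell$ and a basis of $\Lambda_0$, with vectors of length $d^{O(1)}$, are built into the circuit. Points of $\reals^p/\Lambda$ are stored as coordinates modulo $1$ in this basis. The map $[\,\cdot\,]$ is efficient, because closest lattice points can be found with $d^{O(d)}=p^{o(1)}$ operations \cite{Kannan}. Hence the twin can be sampled efficiently. We describe algorithms in real arithmetic. Polynomial precision suffices, since the only discontinuous steps are roundings of uniformly distributed points and nearest-neighbor searches that we analyze with a margin.

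\section{Main Results}

The lower bounds rest on the standard form of LWE with polynomial parameters.

\begin{assumption}[LWE]\label{ass:lwe}
Let $m$ and the prime $q$ be polynomially bounded in $\lambda$, and let $2\sqrt\lambda/q<\alpha<1$. Let $D\in\ints_q^{m\times\lambda}$, $x\in\ints_q^\lambda$ and $U\in(\reals/\ints)^m$ be uniform, and let $e\sim\normal(0,\alpha^2\Id_m)$, all independent. Then circuits of polynomial size distinguish $(D,\,Dx/q+e \bmod 1)$ from $(D,U)$ only with advantage $\lambda^{-\omega(1)}$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:lwe} holds if approximating the length of the shortest vector of a lattice within polynomial factors is hard in the worst case for polynomial-size quantum circuits \cite{Regev,PRS}.
\end{remark}

From now on $\beta$ is drawn from the twin of $\pi$. The first result is unconditional. It says that the twin has the same statistical behavior as the product prior.

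\begin{theorem}[Statistical limits]\label{thm:stat}
\leavevmode
\begin{enumerate}[(a)]
\item For every $s>0$, the MMSE of denoising at level $s$ tends to $M(s)$, and an efficient estimator attains this limit.
\item In model \eqref{eq:reg}, for all $\delta$ and $\snr$, we have $\frac1pI(\beta;Y\mid X,K)\to\cF^*$ and
\[
M(\overline s^*)\le\liminf_{p\to\infty}\MMSE\le\limsup_{p\to\infty}\MMSE\le M(\underline s^*).
\]
\end{enumerate}
\end{theorem}

The next theorem is our main result.

\begin{theorem}[Computational limits]\label{thm:comp}
Consider model \eqref{eq:reg}, with any $\delta$ and $\snr$. Some efficient estimator satisfies $\limsup_{p}\MSE(\hat\beta)\le M(s^{\AMP})$. Under Assumption~\ref{ass:lwe}, every efficient estimator satisfies
\[
\liminf_{p\to\infty}\MSE(\hat\beta)\ge M(\overline s^{\AMP}).
\]
Thus, for each $\snr$ and all but countably many $\delta$, the least limiting error of an efficient estimator is exactly $M(s^{\AMP})$.
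\end{theorem}

\begin{remark}
The reduction turns an estimator of size $\mathsf T$ that violates the lower bound into an LWE distinguisher of size $\mathsf T+p^{O(1)}$ and advantage $p^{-O(1)}$, in dimension $\lambda=\lfloor p/\log^2p\rfloor$. If such distinguishers need size $2^{\Omega(\lambda)}$, then improving on the AMP error needs size $2^{\Omega(p/\log^2p)}$. Exhaustive search over the messages takes time $2^{p^{1+o(1)}}$.
\end{remark}

By \eqref{eq:sign}, Theorem~\ref{thm:comp} is a case of the following criterion for general designs.

\begin{theorem}[General designs]\label{thm:design}
Consider model \eqref{eq:general} with $n\le p^{O(1)}$, and fix $s,c>0$.
\begin{enumerate}[(a)]
\item Suppose that w.h.p.\ $\|A\|\le p^{O(1)}$ and $\cE_A(v(s))\ge M(s)+c$. Under Assumption~\ref{ass:lwe}, the loss of every efficient estimator is at least $M(s)$ w.h.p.
\item Suppose that $AO$ has the law of $A$ for every orthogonal $O$, and that w.h.p.\ $\|A\|=O(1)$ and $\cE_A(v(t))\le M(t)-c$ for all $t\in[0,s]$. Then the loss of some efficient estimator is at most $M(s)$ w.h.p.
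\end{enumerate}
\end{theorem}

The boundary between the two cases, $\cE_A(v(s))=M(s)$, is the fixed-point equation of orthogonal and vector AMP \cite{MP,RSF}. Part (a) needs no randomness in the design. Since $\cE_A(v)\ge(1-n/p)v$ and $M(s)=(1-sM(s))v(s)$, it has the following consequence.

\begin{cor}[No design removes the gap]\label{cor:any}
Suppose that Assumption~\ref{ass:lwe} holds and that $n/p\to\delta<sM(s)$. For every design of polynomially bounded norm that is independent of the key, every efficient estimator has loss at least $M(s)$ w.h.p.
\end{cor}

\begin{remark}
Here the twin and the product prior differ. For a product prior, spatially coupled designs allow efficient recovery at the information-theoretic sampling ratio in the low-noise limit \cite{DJM}. A proof of hardness for $\pi^{\otimes p}$ would therefore have to use more about the design than our reduction does.
\end{remark}

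\subsection{Illustration of Theorems~\ref{thm:stat} and~\ref{thm:comp} via the layers}
This subsection is informal. Suppose that the layers before $j$ are known, and regard the layers after $j$ as Gaussian noise. Write $s=s_j$ and $v=v(s)$. To first order, the entropy of $u_j$ and the information that the data carry about $u_j$ are
\[
\frac p{2L}\cdot\frac s{1+sv}\qquad\text{and}\qquad\frac p{2L}\cdot\frac{\hat s(v)}{1+\hat s(v)v}.
\]
So layer $j$ can be decoded by itself when $\cF'(s)<0$, and successive decoding stops at $s^{\AMP}$. Joint decoding of many layers can cross an interval on which $\cF'>0$, and it reaches the global minimizer.

To show that an efficient algorithm stops where successive decoding does, we would like to say that the later layers are encrypted under $u_j$. This is circular, because $u_j$ is hidden only if the later layers act as noise. Indeed, in the hard phase the key and the data determine $u_j$. We break the circle by moving the contribution of layer $j$ into the later layers and the measurement noise, through the shift of least norm. The shifted variables determine the data, and they reveal only the amount of information displayed above. The shift is linear in $u_j$, so it can be absorbed into the uniform matrices $B_{\ell j}$. What remains of the key is an LWE instance whose secret still has entropy.

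\section{Application: All-or-nothing thresholds}
Following \cite{RXZ}, consider a family $(\pi_\eps)$ of laws with zero mean, unit variance and finite entropy, whose MMSE functions satisfy
\begin{align}\label{eq:step}
\lim_{\eps\to0}M_\eps\big(2H(\pi_\eps)t\big)=\begin{cases}1,&0\le t<1,\\0,&t>1.\end{cases}
\end{align}
The standardized Bernoulli$(\eps)$ laws are an example, with $H(\pi_\eps)\sim\eps\log(1/\eps)$ \cite[Lemma 8]{RXZ}. Fix $\snr$, and let $\delta_{\eps,\MMSE}$ and $\delta_{\eps,\AMP}$ be given by \eqref{eq:thresholds}. Below we first take an upper or lower limit in $p$ and then let $\eps\to0$.

\begin{cor}[All-or-nothing behavior of efficient estimators]\label{cor:aon}
Consider model \eqref{eq:reg} with the twin of $\pi_\eps$ and sampling ratio $\delta_\eps$.
\begin{enumerate}[(a)]
\item If $\delta_\eps/\delta_{\eps,\MMSE}\to r$, then the MMSE tends to $1$ for $0<r<1$ and to $0$ for $r>1$.
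\item Let $\delta_\eps/\delta_{\eps,\AMP}\to r$. For $r>1$, the MSE of some efficient estimator tends to $0$. For $0<r<1$, under Assumption~\ref{ass:lwe}, every efficient estimator has limiting MSE at least $1$.
\end{enumerate}
\end{cor}
\begin{proof}
Under \eqref{eq:step}, Theorem 4 of \cite{RXZ} states that $M_\eps(\overline s^*)\to1$ when $r<1$ and $M_\eps(\underline s^*)\to0$ when $r>1$. So (a) follows from Theorem~\ref{thm:stat}. For (b), fix $t$ strictly between $r$ and $1$, and let $s=2H(\pi_\eps)t$. If $r>1$, then $M_\eps\le1$ gives $\cF'<0$ on $(0,s]$ for small $\eps$, so $M_\eps(s^{\AMP})\le M_\eps(s)\to0$. If $r<1$, then $s(M_\eps(s)+1/\snr)\sim t\,\delta_{\eps,\AMP}$, so $\cF'(s)>0$ and $M_\eps(\overline s^{\AMP})\ge M_\eps(s)\to1$. Now apply Theorem~\ref{thm:comp}.
\end{proof}

In the Bernoulli case, with $k=\eps p$, the two critical sample sizes are asymptotic to
\[
\frac{2k\log(p/k)}{\log(1+\snr)}\qquad\text{and}\qquad2\Big(1+\frac1{\snr}\Big)k\log(p/k).
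\]
Between them, the posterior mean recovers a sample of the twin almost perfectly, while no efficient estimator improves on $\hat\beta=0$.

\appendix
\section{Properties of the twin prior}

\subsection{Rates and comparison with Gaussian layers}

\begin{lemma}\label{lem:rates}
\leavevmode
\begin{enumerate}[(a)]
\item We have $1/(8L^2)\le R_\ell\le1$ and $(1-3/L)pR_\ell\le H_\ell\le pR_\ell$. Uniformly in $j$, $\sum_{\ell\le j}H_\ell=p\overline R_j+o(p)$.
\item Uniformly over bounded $s\ge0$, we have $v_{j(s)}=v(s)+o(1)$, $\max_{\ell\le j(s)}|v_\ell-v(s_\ell)|=o(1)$, and
\begin{align}\label{eq:IL}
\min_{0\le j\le L}\Big\{\overline R_j+\frac12\log(1+sv_j)\Big\}=I(s)+o(1).
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $R_\ell=\frac12\log\big(1+\frac{1/L}{v_\ell+1/s_\ell}\big)$ with $1/L\le v_\ell+1/s_\ell\le L+1$. This gives the bounds on $R_\ell$, and hence $\log p\le d_\ell=O(L^2\log p)$. By the choice of $d_\ell$,
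\[
(1-1/L)R_\ell(d_\ell-d)<\log Q\le R_\ell d_\ell.
\]
The bounds on $H_\ell$ follow, since $d/d_\ell$ and $d_\ell/p$ are $o(1/L)$. Finally, $R_\ell$ increases with $s_\ell\le L$, so telescoping gives $\overline R_L\le\frac12\log(1+L)=o(L)$.

(b) For $s<1/L$ we have $j(s)=0$ and $v(s)=1-o(1)$. For $1/L\le s<L$, the condition $s_\ell\le s$ is equivalent to $v(s)\le v_\ell$, so $v(s)\le v_{j(s)}<v(s)+1/L$. For $\ell\le j(s)$, either $v(s_\ell)=v_\ell$, or $s_\ell=1/L$ and $v(1/L)\le v_\ell\le1$. This proves the first two claims.

The term in braces in \eqref{eq:IL} does not increase from $j-1$ to $j$ exactly when $s_j\le s$. Since $s_j$ is nondecreasing in $j$, the minimum is attained at $j(s)$. The minimum is continuous in $s$ and vanishes at $0$. Away from the points $s_\ell$, its derivative is $\frac12v_{j(s)}/(1+sv_{j(s)})=\frac12M(s)+o(1)$. Integrating gives \eqref{eq:IL}.
\end{proof}

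Because the $\Delta_\ell$ are uniform, the layers $g=(g_1,\dots,g_L)$ are independent and uniform on $V^{p/d}$, and they are independent of $u$ and of all the $B_{\ell i}$. The \emph{Gaussian model} is the one in which the layers are instead independent standard Gaussian vectors.

\begin{lemma}\label{lem:compare}
On any union of blocks with $k$ coordinates, the joint density of the layers is at most $e^{\kappa Lk}$ times their density in the Gaussian model. Let $\psi$ be a quadratic form in $(g,Z)$ of operator norm $O(1)$ and rank $O(p)$, with mean $\overline\psi$ in the Gaussian model. There is $c_0>0$ such that, for each fixed $a$, all large $p$ and all $t\ge L^{-a}$,
\[
\PP\big(|\psi-\overline\psi|>tp\big)\le2\exp\big(-c_0\,p\min(t,t^2)\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:rogers}, the standard Gaussian density is at least $(2\pi e)^{-d/2}\ge e^{-\kappa d}/\operatorname{vol}(V)$ on $V$. Taking products gives the first claim. In the Gaussian model, the second claim is Bernstein's inequality for weighted chi-square variables. The factor $e^{\kappa Lp}$ is absorbed because $\kappa L^{2a+1}\to0$.
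\end{proof}

In particular, if $\beta_{\le j}$ is known, then the estimator
\begin{align}\label{eq:linear}
\beta_{\le j}+v_jA^\top\Sigma_j^{-1}(y-A\beta_{\le j})
\end{align}
has loss $\cE_A(v_j)+o_P(1)$. Also, $\|\beta\|^2/p$ tends to $1$ in probability and is uniformly integrable. Projecting an estimator onto the ball of radius $2\sqrt p$ therefore turns an upper bound on its loss that holds w.h.p.\ into the same asymptotic bound on its MSE. We use this without further comment.

\subsection{Decoding one layer}

\begin{lemma}\label{lem:decode}
Let $\ell<L$ and $\tau^2\le1/s_\ell$, and let $\xi\sim\normal(0,\Id_p)$ be independent of $(K,u)$. An efficient decoder, given $K$, $u_1,\dots,u_{\ell-1}$ and
\[
r=\beta_{\ge\ell}+\tau\xi+e,
\]
returns $u_\ell$ for all $e$ with $\|e\|^2\le p/L^{12}$, except on an event of probability $o(1/L)$. The bound is uniform in $\ell$ and $\tau$.
\end{lemma}
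\begin{proof}
On each section, the decoder lists the $Q$ candidates for $g_\ell$, one for each symbol. It picks the candidate $x$ for which $x/\sqrt L$ is closest to $r$ on that section. It then decodes the Reed--Solomon code, which succeeds if fewer than $(m_\ell-k_\ell)/2$ symbols are wrong.

Put $\eta=L^{-4}$ and $\nu=v_\ell+\tau^2\ge1/L$, so that $\frac12\log(1+\frac1{L\nu})\ge R_\ell$. Fix a section, and let $r_0$ and $x$ be the restrictions of $r-e$ and $g_\ell$ to it. In the Gaussian model, $r_0-x/\sqrt L$ and $r_0$ are isotropic Gaussian vectors with variances $\nu$ and $\nu+1/L$. By the chi-square tail bound and Lemma~\ref{lem:compare} with $k=d_\ell$,
\begin{align}\label{eq:typical}
\|r_0-x/\sqrt L\|^2\le(1+\eta)\nu d_\ell,\qquad\|r_0\|^2\ge(1-\eta)(\nu+1/L)d_\ell,
\end{align}
except with probability $e^{-\Omega(\eta^2d_\ell)}$. The candidate $x'$ of a wrong symbol is uniform on $V^{d_\ell/d}$ and independent of $(u,g,\xi)$, because it involves its own column of $B_{\ell\ell}$. On the event \eqref{eq:typical}, Markov's inequality and a Gaussian integral give
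\begin{align*}
\PP\big(\|r_0-x'/\sqrt L\|^2\le(1+2\eta)\nu d_\ell\,\big|\,u,g,\xi\big)
&\le e^{(1+2\eta)d_\ell/2}\;\E_{x'}\exp\Big(-\frac{\|r_0-x'/\sqrt L\|^2}{2\nu}\Big)\\
&\le e^{(1+2\eta)d_\ell/2+\kappa d_\ell}\Big(\frac\nu{\nu+1/L}\Big)^{d_\ell/2}\exp\Big(-\frac{\|r_0\|^2}{2(\nu+1/L)}\Big)\\
&\le e^{-(R_\ell-\kappa-2\eta)d_\ell}.
\end{align*}
We have $Q\le e^{(1-1/L)R_\ell d_\ell}$ and $R_\ell/L\ge1/(8L^3)$. So the union over wrong symbols has probability at most $e^{-\eta d_\ell}$.

Thus, except with probability $e^{-\Omega(L^{-8}\log p)}=o(L^{-3})$, the true candidate is closer to $r_0$ than all others by a margin of at least $\eta\sqrt{\nu d_\ell}/3>2\sqrt{d_\ell}/L^5$. By Markov's inequality, with probability $1-o(1/L)$ this fails on at most $m_\ell/L^2$ sections. The restriction of $e$ has norm above $\sqrt{d_\ell}/L^5$ on at most $2m_\ell/L^2$ sections. Hence at most $3m_\ell/L^2<(m_\ell-k_\ell)/2$ symbols are wrong.
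\end{proof}

\subsection{Mutual information and joint decoding}

Write $\varphi_\Sigma$ for the density of $\normal(0,\Sigma)$, and $\varphi$ for the standard Gaussian density.

\begin{lemma}\label{lem:info}
Let $A$ be deterministic, with $n=O(p)$ and $\|A\|=O(1)$. Put
\[
\cG_j:=\overline R_j+\frac1{2p}\log\det\Sigma_j,\qquad\cG_*:=\min_{0\le j\le L}\cG_j.
\]
Then $I(\beta;y\mid K)=p\,\cG_*+o(p)$. Moreover, fix $t>0$ and let $J$ be the least index with $\cG_J\le\cG_*+t$. Then w.h.p.\ a sample from the posterior of $u$ given $(K,y)$ agrees with $u$ in the first $J$ layers.
\end{lemma}
\begin{proof}
In this proof, $o_1(p)$ denotes a quantity whose absolute value is bounded, for all $j$ at once, by a function of $(g,Z)$ with expectation $o(p)$. Let $w_j=\Sigma_j^{-1/2}(A\beta_{>j}+Z)$, so that $w_L=Z$. Each $w_j$ is standard Gaussian in the Gaussian model. By Lemma~\ref{lem:compare}, $\|w_j\|^2=n+o_1(p)$, and therefore
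\begin{align}\label{eq:density}
\log\frac{\varphi_{\Sigma_j}(y-A\beta_{\le j})}{\varphi(Z)}=-\frac12\log\det\Sigma_j+o_1(p).
\end{align}
Let $\beta'$ and $g'_\ell$ be the signal and the layers that the same key produces from messages $u'$. Then $I(\beta;y\mid K)=-\E\log\cZ$, where
\[
\cZ:=\sum_{u'}\PP(u')\frac{\varphi(y-A\beta')}{\varphi(Z)}=\sum_{j=0}^L\cZ_j.
\]
Here $\cZ_L$ is the term $u'=u$, and for $j<L$ the part $\cZ_j$ collects those $u'$ that first differ from $u$ in layer $j+1$.

\emph{Lower bound on $\cZ$.} Let $j$ minimize $\cG_j$. Let $\Xi$ be the conditional density of $y$ given $(K,u_1,\dots,u_j)$, divided by $\varphi_{\Sigma_j}(y-A\beta_{\le j})$. Keep only those $u'$ that agree with $u$ in the first $j$ layers. By \eqref{eq:density} and Lemma~\ref{lem:rates}(a),
\begin{align}\label{eq:Zlower}
\log\cZ\ge-p\,\cG_*+\log\Xi+o_1(p).
\end{align}
Since $\E[1/\Xi]=1$, we have $\E\log\Xi\ge0$, and $\Xi\ge1/p$ w.h.p.

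\emph{Upper bound on $\cZ_j$.} Fix $j<L$ and a term $u'$ of $\cZ_j$. For $\ell>j+1$,
\[
g'_\ell=\Big[g_\ell+\sum_{j<i\le\ell}B_{\ell i}(u'_i-u_i)\Big].
\]
The vector $u'_{j+1}-u_{j+1}$ has an entry equal to $1$, and $B_{\ell,j+1}$ is uniform. So these layers are independent and uniform given $(u,g,Z,g'_{j+1})$. By Lemma~\ref{lem:compare}, the conditional mean of $\varphi(y-A\beta')$ is at most
\[
e^{\kappa Lp}\,\varphi_{\Sigma_{j+1}}\Big(y-A\beta_{\le j+1}-\frac{A(g'_{j+1}-g_{j+1})}{\sqrt L}\Big)
\le\varphi_{\Sigma_{j+1}}(y-A\beta_{\le j+1})\,e^{\kappa Lp+2\|A\|\sqrt{p/L}\,\|w_{j+1}\|}.
\]
The last exponent is $o_1(p)$. The terms of $\cZ_j$ have total prior mass at most $\exp(-\sum_{\ell\le j}H_\ell)$, and $\log\det\Sigma_j-\log\det\Sigma_{j+1}=O(p/L)$. With \eqref{eq:density}, this yields
\begin{align}\label{eq:Zupper}
\log\E[\cZ_j\mid u,g,Z]\le-p\,\cG_j+o_1(p).
\end{align}
The same bound holds for $\cZ_L=\exp(-\sum_\ell H_\ell)$.

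The formula for the mutual information follows from \eqref{eq:Zlower}, \eqref{eq:Zupper} and Jensen's inequality. By the same two bounds and Markov's inequality, the posterior probability $\sum_{j<J}\cZ_j/\cZ$ is at most $e^{-tp+o_P(p)}$. This proves the second claim.
\end{proof}

\section{Consequences of the LWE assumption}

\subsection{Secrets with leakage}
The next lemma is a version of the theorem of Goldwasser, Kalai, Peikert and Vaikuntanathan \cite{GKPV}. We include their argument, adapted to the torus.

\begin{lemma}\label{lem:leak}
Let $m,N\le2p^2$, and let $\rho=p^{-a}$ for a constant $a>0$. Let $x\in\{0,1\}^N$ and $\cW$ be random variables such that w.h.p.\ the posterior probability $\PP(x\mid\cW)$ of the realized $x$ is at most $e^{-p/L^2}$. Let $B\in(\reals/\ints)^{m\times N}$ and $U\in(\reals/\ints)^m$ be uniform, and let $e\sim\normal(0,\rho^2\Id_m)$, independent of each other and of $(x,\cW)$. Under Assumption~\ref{ass:lwe}, circuits of polynomial size distinguish $(B,Bx+e)$ from $(B,U)$ with advantage $o(1)$, even if the circuit depends arbitrarily on $\cW$.
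\end{lemma}
\begin{proof}
Take $\lambda=\lfloor p/\log^2p\rfloor$, $\alpha=\rho/p^3$, and a prime $q$ with $2\sqrt\lambda/\alpha<q\le p^{O(1)}$. We change the distribution in four steps.

First, replace $B$ by $DS/q+E$, where $D\in\ints_q^{m\times\lambda}$ and $S\in\ints_q^{\lambda\times N}$ are uniform and $E$ has independent $\normal(0,\alpha^2)$ entries. To justify this, fix $(x,\cW,e)$ as advice and apply Assumption~\ref{ass:lwe} to one column at a time. The second component becomes $D(Sx)/q+Ex+e$.

Second, replace $Ex$ by an independent $e'\sim\normal(0,\alpha^2\Id_m)$. Because of the term $e$, the cost in total variation is at most $\E\|Ex-e'\|/\rho=O(1/p)$.

Third, replace $Sx$ by an independent uniform $x'\in\ints_q^\lambda$. The maps $x\mapsto Sx$ form a universal hash family on $\{0,1\}^N$. Given $\cW$, discard the values of $x$ with posterior probability above $e^{-p/L^2}$ and apply the leftover hash lemma to the rest. The cost is at most $o(1)+(q^\lambda e^{-p/L^2})^{1/2}=o(1)$, since $\lambda\log q=O(p/\log p)$.

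The pair is now $(DS/q+E,\;Dx'/q+e'+e)$. Apart from the added $e$, it consists of $N+1$ LWE vectors with independent uniform secrets, and it is independent of $\cW$. In the last step, Assumption~\ref{ass:lwe} lets us replace these vectors by uniform ones.
\end{proof}

\subsection{The later layers are hidden}

\begin{prop}\label{prop:hidden}
Assume the hypotheses of Theorem~\ref{thm:design}(a), including Assumption~\ref{ass:lwe}, and let $j=j(s)+1$. Let $K^0$ be obtained from $K$ by redrawing $\Delta_{j+1},\dots,\Delta_L$ after $y$ has been generated. Then efficient tests distinguish $(K,A,y)$ from $(K^0,A,y)$ with advantage $o(1)$.
\end{prop}
\begin{proof}
Write $v=v(s)$ and $x=u_j$. We have $s_j>s$, and $v_j\to v>0$ by Lemma~\ref{lem:rates}(b).

\emph{Step 1: isolating layer $j$.} Let $T$ consist of $A$, the messages $u_i$ with $i\ne j$, the points $\Delta_1,\dots,\Delta_j$, and all matrices of the key except the $B_{\ell j}$ with $\ell>j$. Then $T$ determines $\beta_{<j}$. Given $T$, the restriction of $g_j$ to a section depends only on the symbol of that section, and the leftover coordinates of $g_j$ are fixed. Since $x$ has exactly one nonzero entry for each section, we can write
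\[
g_j=Cx
\]
over the reals, for a matrix $C$ determined by $T$. Stack the later layers, in dimension $m=(L-j)p$:
\[
h=(g_\ell)_{\ell>j},\qquad B=(B_{\ell j})_{\ell>j},\qquad
\Delta=\Big(\Delta_\ell+\sum_{i\le\ell,\,i\ne j}B_{\ell i}u_i\Big)_{\ell>j}.
\]
The variables $T,x,B,h,Z$ are independent, and $\Delta=h-Bx$ modulo $\Lambda^{L-j}$. The key is an efficient function of $(T,B,\Delta)$. So it suffices to show that
\begin{align}\label{eq:goal}
(T,\,y,\,B,\,h-Bx)\quad\text{and}\quad(T,\,y,\,B,\,U)
\end{align}
are indistinguishable, where $U$ is an independent uniform point of $\reals^m/\Lambda^{L-j}$.

\emph{Step 2: change of variables.} Let $\omega=(h,Z)$, and let $\Gamma$ be the matrix with $\Gamma\omega=A\beta_{>j}+Z$. Then $\Gamma\Gamma^\top=\Sigma_j$. Define
\[
\Theta:=L^{-1/2}\,\Gamma^\top\Sigma_j^{-1}AC,\qquad\zeta:=\omega+\Theta x.
\]
Let $\Theta_1$ and $\zeta_1$ be the first $m$ rows of $\Theta$ and $\zeta$, and put $B':=B+\Theta_1$, with columns reduced modulo $\Lambda^{L-j}$. We have $\Gamma\Theta x=Ag_j/\sqrt L$, and $x$ has integer entries. Therefore
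\begin{align}\label{eq:shift}
y=A\beta_{<j}+\Gamma\zeta,\qquad B=B'-\Theta_1,\qquad h-Bx=\zeta_1-B'x,
\end{align}
the last two modulo the lattice. The matrix $\Theta$ depends only on $T$, so $B'$ is uniform and independent of $(T,x,\zeta)$. With $\cW=(T,\zeta)$, the first tuple in \eqref{eq:goal} is thus a function of $\cW$ and $(B',B'x)$.

\emph{Step 3: the secret keeps entropy.} Let $f$ denote conditional densities of $\zeta$. By Bayes' rule and Lemma~\ref{lem:compare},
\begin{align}\label{eq:posterior}
\PP(x\mid\cW)=e^{-H_j}\frac{f(\zeta\mid T,x)}{f(\zeta\mid T)}
\le e^{-H_j+\kappa Lp}\,\frac{\varphi(\omega)}{\varphi(\zeta)}\cdot\frac{\varphi(\zeta)}{f(\zeta\mid T)}.
\end{align}
The last ratio has mean at most one, so it is at most $p$ w.h.p. Next,
\[
\log\frac{\varphi(\omega)}{\varphi(\zeta)}=\frac12\|\Theta x\|^2+\langle\Theta x,\omega\rangle
=\frac1{2L}\,g_j^\top A^\top\Sigma_j^{-1}Ag_j+\frac1{\sqrt L}\,g_j^\top A^\top\Sigma_j^{-1}\Gamma\omega.
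\]
Given $A$, this is a quadratic form in $(g,Z)$ of rank $O(p)$. Its operator norm is $O(1)$, because $\|\Sigma_j^{-1/2}A\|^2\le1/v_j$ and $\|\Sigma_j^{-1/2}\Gamma\|=1$. Lemma~\ref{lem:compare} with $t=L^{-2}$ gives
\[
\log\frac{\varphi(\omega)}{\varphi(\zeta)}=\frac p{2L}\big(\gamma_A(v_j)+o_P(1)\big).
\]
On the other hand, $s_j>s$ and Lemma~\ref{lem:rates}(a) give
\[
H_j\ge\frac p{2L}\Big(\frac s{1+sv}-o(1)\Big).
\]
By \eqref{eq:v} and \eqref{eq:EA}, the hypothesis $\cE_A(v)\ge M(s)+c$ implies $\gamma_A(v)\le s/(1+sv)-c$. Also $\gamma_A(v_j)=\gamma_A(v)+o(1)$, since $\cE_A$ is $1$-Lipschitz and $v>0$. As $\kappa L^2\to0$, \eqref{eq:posterior} shows that w.h.p.
\[
\PP(x\mid\cW)\le e^{-cp/(4L)}\le e^{-p/L^2}.
\]

\emph{Step 4: inserting noise.} Identify $\reals^m/\Lambda^{L-j}$ with $(\reals/\ints)^m$ through the lattice basis. Let $\tilde e\in\reals^m$ be the vector whose coordinates in that basis are $e\sim\normal(0,\rho^2\Id_m)$, where $\rho=p^{-a}$. Subtracting $\tilde e$ from the last entry of the first tuple in \eqref{eq:goal} has the same effect as replacing $\omega$ by
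\[
\Big(h-\tilde e,\;Z+L^{-1/2}A\sum_{\ell>j}\tilde e_\ell\Big),
\]
because this replacement leaves $\Gamma\omega$ unchanged. We claim that it changes the law of $\omega$ by $o(1)$ in total variation when $a$ is a large constant.

Let $\varrho$ be the inradius of the symmetric convex set $V$. Then $V$ lies in a slab of width $2\varrho$, so \eqref{eq:rogers} gives $\varrho\ge d^{-O(d)}\ge1/p$. The vector $h$ is uniform on the convex set $V^{m/d}$, which contains the ball of radius $\varrho$ about the origin. If $\|\tilde e\|<\varrho$, then this set and its translate by $-\tilde e$ both contain $(1-\|\tilde e\|/\varrho)V^{m/d}$. So, given $\tilde e$ and $A$, the total variation distance is at most $(mp+\|A\|)\|\tilde e\|$. This is $o_P(1)$ for large $a$, which proves the claim.

After this change, the last entry in \eqref{eq:shift} is $\zeta_1-(B'x+\tilde e)$. By Step 3 and Lemma~\ref{lem:leak}, we may replace $B'x+\tilde e$ by an independent uniform point. The result has the law of the second tuple in \eqref{eq:goal}.
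\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:stat}}
(a) For $A=\sqrt s\,\Id$, Lemma~\ref{lem:info} and \eqref{eq:IL} give $\frac1pI(\beta;y\mid K)\to I(s)$. The left side is concave in $s$ with derivative $\MMSE/2$ \cite{GSV}, and $I$ is differentiable. Hence $\MMSE\to M(s)$.

For the estimator, decode the layers $\ell=1,\dots,j(s)$ in turn from $y/\sqrt s-\beta_{<\ell}$. Lemma~\ref{lem:decode} applies with $\tau^2=1/s$ and $e=0$, so by a union bound all these layers are correct w.h.p. Then apply \eqref{eq:linear}. The loss is $v_{j(s)}/(1+sv_{j(s)})+o_P(1)=M(s)+o_P(1)$.

(b) Fix a realization of the matrices $A=X/\sigma$ for which Proposition~\ref{prop:gauss} holds. It is enough to prove the claims for such a realization, since the conditional MMSE is $O(1)$ and the conditional mutual information is $O(p\|A\|^2)$. Uniformly in $j$,
\[
\cG_j=\min_s\Big\{\overline R_j+\frac12\log(1+sv_j)+\Phi(s)\Big\}+o(1).
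\]
The minimizers $\hat s(v_j)$ lie in the compact interval $[\hat s(1),\hat s(0)]$, as do the stationary points of $\cF$. Exchanging the two minima and using \eqref{eq:IL} gives $\cG_*\to\cF^*$. Lemma~\ref{lem:info} now gives the limit of the mutual information.

We claim that for every $\eta>0$ there is $t\in(0,\eta)$ such that, for large $p$,
\begin{align}\label{eq:near}
\cG_j\le\cG_*+t\quad\Longrightarrow\quad M(\overline s^*)-\eta\le\cE_A(v_j)\le M(\underline s^*)+\eta.
\end{align}
By compactness, it suffices to consider a subsequence along which $\cG_j\to\cF^*$ and $v_j\to v$, and to show that $\cE(v)=M(s)$ for a minimizer $s$ of $\cF$. By \eqref{eq:IL} we have $\cG_j\ge\cF(\hat s(v_j))-o(1)$, so $s=\hat s(v)$ is such a minimizer. Then $\cF'(s)=0$ and the equation for $\hat s(v)$ give $M(s)=\delta/s-1/\snr=\cE(v)$, as required.

For the upper bound, recover the first $J$ layers by Lemma~\ref{lem:info} and apply \eqref{eq:linear}. By \eqref{eq:near}, the loss is at most $M(\underline s^*)+\eta+o_P(1)$.

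For the lower bound, append the rows $\sqrt t\,\Id_p$ to $A$. This increases $\cG_j$ by
\[
\frac1{2p}\log\det\big(\Id+tv_j(\Id+v_jA^\top A)^{-1}\big)\in\Big[\frac t2\,\cE_A(v_j)-\frac{t^2}4,\ \frac t2\Big].
\]
A minimizer $j$ for the enlarged design therefore has $\cG_j\le\cG_*+t/2$. By Lemma~\ref{lem:info} and \eqref{eq:near}, the new rows add at least $\frac{pt}2(M(\overline s^*)-2\eta)-o(p)$ to the mutual information. By the I-MMSE relation they add at most $\frac{pt}2\MMSE$. Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:design}}
(a) Let $\hat\beta$ be efficient, and take $j$ and $K^0$ from Proposition~\ref{prop:hidden}. We first bound the loss of $\hat\beta(K^0,A,y)$. The later layers and $Z$ are independent of $(K^0,A,\beta_{\le j})$. Suppose for a moment that the later layers are standard Gaussian. Then, given $(K^0,A,\beta_{\le j},y)$, the signal is Gaussian with covariance $v_j(\Id+v_jA^\top A)^{-1}$. This matrix has norm at most $1$ and trace $p\,\cE_A(v_j)\ge p(M(s)+c-o(1))$. By Anderson's inequality and the chi-square tail bound, the loss is below $M(s)+c/2$ with probability $e^{-\Omega(p)}$. Returning to uniform layers multiplies this probability by at most $e^{\kappa Lp}=e^{o(p)}$. So with the key $K^0$, the loss is at least $M(s)+c/2$ w.h.p.

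To transfer this bound to $K$, we make the loss observable. Append $n'=\lceil\sqrt p\,\rceil$ further observations $y'=A'\beta+Z'$, where $A'$ has independent $\normal(0,1/p)$ entries. This changes $(\Id+vA^\top A)^{-1}$ by a matrix of rank at most $n'$ and norm at most $1$. So it lowers $\cE_A$ by at most $n'/p$, and Proposition~\ref{prop:hidden} applies to the enlarged design.

Run the estimator on the original observations only. With either key, $(A',Z')$ is independent of $(\beta,\hat\beta)$, and hence
\[
\frac1{n'}\|y'-A'\hat\beta\|^2=\Big(1+\frac1p\|\hat\beta-\beta\|^2\Big)(1+o_P(1)).
\]
Consider the efficient test that accepts when the left side is at most $1+M(s)+c/4$. With $K^0$ it accepts with probability $o(1)$. By Proposition~\ref{prop:hidden} the same is true with $K$. So the loss of $\hat\beta(K,A,y)$ is at least $M(s)$ w.h.p.

(b) Condition on the singular values of $A$, and assume that they satisfy the hypotheses. We decode the layers $\ell=1,\dots,j(s)$ in turn. At layer $\ell$, put
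\[
b=\beta_{\ge\ell},\qquad\gamma=\gamma_A(v_{\ell-1}),\qquad\tau^2=\frac1\gamma-v_{\ell-1},\qquad
r=\frac1\gamma A^\top\Sigma_{\ell-1}^{-1}(Ab+Z).
\]
The vector $r$ can be computed once the earlier layers are known, since $Ab+Z=y-A\beta_{<\ell}$. The hypothesis at $t=0$ gives $\gamma\ge\gamma_A(1)=1-\cE_A(1)\ge c$. The hypothesis at $t=s_\ell$ and Lemma~\ref{lem:rates}(b) give $\cE_A(v_{\ell-1})\le v_{\ell-1}/(1+s_\ell v_{\ell-1})$. By \eqref{eq:EA}, this says that $\tau^2\le1/s_\ell$.

In the Gaussian model, given $A$, the forms $\|b\|^2$, $\langle r-b,b\rangle$ and $\|r-b\|^2$ have means $pv_{\ell-1}$, $0$ and $p\tau^2$. By Lemma~\ref{lem:compare}, each is within $p/L^{20}$ of this value with probability $1-o(1/L)$.

Now condition on $(K,u)$. If $O$ is orthogonal and $Ob=b$, then replacing $A$ by $AO$ preserves its law and changes $r$ to $O^\top r$. So the component of $r$ orthogonal to $b$ has a direction $\theta$ that is uniform on the unit sphere of $b^\perp$. (If this component vanishes, draw $\theta$ uniformly.) Let
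\[
\xi=\xi_0\,b/\|b\|+\chi\,\theta,
\]
with independent $\xi_0\sim\normal(0,1)$ and $\chi\ge0$, $\chi^2\sim\chi^2_{p-1}$. Then $\xi$ is standard Gaussian and independent of $(K,u)$. With probability $1-o(1/L)$, the components of $r-b$ and $\tau\xi$ along $b$ are both $O(\sqrt p/L^{10})$. Their remaining components both point along $\theta$ and have length $\tau\sqrt p+O(\sqrt p/L^{10})$. Hence $\|r-b-\tau\xi\|^2\le p/L^{12}$, and Lemma~\ref{lem:decode} recovers $u_\ell$ with probability $1-o(1/L)$.

By a union bound, all $j(s)$ layers are correct w.h.p. The estimator \eqref{eq:linear} then has loss $\cE_A(v(s))+o_P(1)$, which is at most $M(s)$ w.h.p. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}
Let $A=X/\sigma$, and take $0<s<s^{\AMP}$. By \eqref{eq:sign} and $\cE(1)<1$, the continuous function $\cE(v(t))-M(t)$ is negative on $[0,s]$. Proposition~\ref{prop:gauss} and Theorem~\ref{thm:design}(b) give an efficient estimator with limiting MSE at most $M(s)$. The bound on its size does not depend on $s$. So we may let $s$ increase to $s^{\AMP}$ sufficiently slowly with $p$, which proves the upper bound.

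For the lower bound, there are points $s$ arbitrarily close to $\overline s^{\AMP}$ with $\cF'(s)>0$. At each of them, \eqref{eq:sign} and Proposition~\ref{prop:gauss} verify the hypotheses of Theorem~\ref{thm:design}(a). Every efficient estimator therefore has $\liminf_p\MSE(\hat\beta)\ge M(s)$, and the result follows from the continuity of $M$. \qed

\end{document}
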